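# Trading Rejections for Time When Learning from Explorative Users

Claude

*Autonomous unpublished manuscript*

## Abstract

An explorative user hides her rewards and rejects a recommendation only when its confidence interval lies below that of another item. Yao et al. (2021) identify her best arm with confidence $1-\delta$ in about $\delta^{-1/\alpha}$ steps, where $\alpha$ scales her intervals, and show that this is necessary in the worst case. We ask how much time a system can save by provoking rejections, and we determine the exchange rate. On a fixed instance with distinct means, $T$ steps and $R$ rejections can certify the best arm exactly when
$$\alpha\log T\,\Big(1+R\tanh\frac{\log T}{4R}\Big)\ \ge\ \log\frac1\delta,$$
up to a factor $1+o(1)$ and, with $K$ arms, $K-2$ extra rejections. A constant $R$ thus gives time $\delta^{-1/(\alpha(R+1))+o(1)}$, and unlimited rejections give the subpolynomial time $\exp\big((2+o(1))\sqrt{\log(1/\delta)/\alpha}\big)$. Our algorithm attains these times when it guesses the ranking of the arms, and remains $\delta$-correct when it does not. Without a ranking, $O(K)$ rejections still buy a polynomial speedup with probability $1-1/K-o(1)$. We compute its exponent and prove that both the exponent and the probability are optimal.

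## 1 Introduction

A recommender system often serves a user who is still discovering her own taste. Yao et al. (2021) model her as keeping a confidence interval for each of $K$ arms and refusing an arm only when another is clearly better. The system sees her decisions but none of her rewards. Their algorithm, BAIR, first builds up her experience and then eliminates each arm at its first rejection. It always takes $\Omega(\delta^{-1/\alpha})$ steps, and their bound on its rejections is also polynomial in $1/\delta$. With observed rewards, $O(\log(1/\delta))$ steps suffice.

Yao et al. remark that rejections are the more informative responses, and they evaluate algorithms by both stopping time and rejection rate. This suggests a question: *how much time is a rejection worth?*

Offering an arm that has already been refused may seem pointless, since a rejection teaches the user nothing. But suppose that in between she has consumed much more of the arm she prefers. If the first refusal came from a lucky streak of that arm, a second refusal requires a second streak. We show that each well-spaced rejection supplies $\alpha\log T$ nats of evidence, until the rejections become too crowded on a logarithmic scale. This leads to two results.

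First, we determine the trade-off between time and rejections (Theorems 1 and 5). The lower bound holds on every fixed Gaussian instance with probability tending to one. The matching algorithm needs the arms in increasing order to be fast, but not to be correct. With two arms a coin flip finds that order half of the time, and no algorithm guarantees a better chance.

Second, we treat a system with no prior ranking (Theorems 6 and 7). It can beat $\delta^{-1/\alpha}$ polynomially with limiting probability $1-1/K$, and we find the best exponent. For three equally spaced arms and $\alpha=1$, two runs out of three stop within $\delta^{-0.47}$ steps, using a bounded number of rejections.

**Related Work.** The closest work is Yao et al. (2021), whose model we adopt. Their lower bound concerns a cap on acceptances that holds on every run, and its instances change with $\delta$. It is consistent with our results, which concern the distribution of the stopping time on a fixed instance. Yao et al. (2022) study regret for a learning user with linear utilities and pairwise choices.

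A second line of work infers preferences by watching a learner (Guo et al., 2022; Abdel Sadek et al., 2026; Petriconi et al., 2026). There the observer does not choose the arms. We borrow from Guo et al. the observation that the counts of a confidence-based learner encode her reward gaps.

Bubeck et al. (2009) showed that sampling suboptimal arms only logarithmically often forces polynomial error. Degenne et al. (2019) trade regret against decision time when rewards are observed. Our lower bounds use a change of measure, as in Garivier and Kaufmann (2016), but we also alter the hidden rewards while preserving the responses. Finally, repeated rejection keeps a random walk above a square-root boundary. Such boundaries are a classical subject (Breiman, 1967; Aurzada and Simon, 2015), and the exponential tilting and peeling we use are standard.

## 2 Modeling the User and the Two Budgets

The $n$-th reward of arm $i\in[K]$ is $\mu_i+\xi_{i,n}$. The noises are independent and satisfy $\mathbb E e^{x\xi_{i,n}}\le e^{x^2/2}$ for all real $x$. An instance is *Gaussian* if they are standard normal. Write $W_i(n)=\sum_{j\le n}\xi_{i,j}$ and $\hat\mu_i(n)=\mu_i+W_i(n)/n$. In the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and put $\Delta_i=\mu_1-\mu_i$.

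At step $t$, let $n_i$ be the number of earlier acceptances of arm $i$, called its *count*, and let $n(t)=\sum_i n_i$. The user's interval for arm $i$ is
$$(lcb_i,ucb_i)=\Big(\hat\mu_i(n_i)-\sqrt{\Gamma_t/n_i},\ \hat\mu_i(n_i)+\sqrt{\Gamma_t/n_i}\Big),\qquad \Gamma_t=\max\{0,2\alpha\log(\rho_t n(t))\}.$$
An untried arm has interval $(-\infty,\infty)$, and the system may introduce arms whenever it likes. Here $\alpha>0$, and $\rho_t\in[\rho_0,\rho_1]\subset(0,\infty)$ is any function of the past recommendations and responses. Like BAIR, our algorithms know $\alpha$ and $\rho_0$.

**The decision rule.** The user rejects a recommended arm $i$ exactly when $lcb_j\ge ucb_i$ for some $j\ne i$. Otherwise she accepts it and privately receives its next reward.

**The objective.** An algorithm is *$\delta$-correct* if, for all sufficiently small $\delta$, it outputs a suboptimal arm with probability at most $\delta$ on every instance. Our lower bounds need this only for Gaussian instances and one fixed rule $\rho_t$. Let $\tau$ be the number of steps and $Q$ the number of rejections.

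Put $L=\log(1/\delta)$. All limits are taken as $\delta\to0$, with $K$, the user and the instance fixed. The budgets $T\in\mathbb N$ and $R\in\{1,2,\dots,\infty\}$ may depend on $\delta$. Define
$$\Phi(T,R)=1+R\tanh\frac{\log T}{4R},\qquad \Psi(T,R)=\alpha\,\Phi(T,R)\log T,$$
with $\Phi(T,\infty)=1+\frac14\log T$. Throughout,
$$M=\lfloor T/(2K)\rfloor,\qquad \Gamma=2\alpha\log(\rho_0M),\qquad N_*=\lceil (L^3/\delta)^{1/\alpha}\rceil .$$

## 3 Learning from Repeated Rejections

A user who knows a good arm well will hardly sample a worse one. Algorithm 1 therefore presents the arms from worst to best, according to a guessed order. While the last arm is being consumed, it offers the runner-up at geometrically spaced counts.

> **Algorithm 1 (Spaced Rejections).** Input: $T$, $R$ and an order $o_1,\dots,o_K$.
>
> Set $R'=\min\{R,\lceil\log^2T\rceil\}$, $m=\log^3T$ and $j_l=\lceil m(M/m)^{l/R'}\rceil$.
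>
> 1. Recommend $o_1$ for $M$ steps, then $o_2$ for $M$ steps, and so on up to $o_{K-1}$. Expect acceptances.
> 2. Recommend each of $o_1,\dots,o_{K-2}$ once. Expect rejections.
> 3. For $l=1,\dots,R'$: recommend $o_K$ until its count is $j_l$, expecting acceptances. Then recommend $o_{K-1}$ once, expecting a rejection.
>
> At the first unexpected response, switch to Algorithm 2. If there is none, output $o_K$.

The fallback is a simple variant of BAIR.

> **Algorithm 2 (Fallback).**
>
> 1. While $n(t)<N_*$, keep recommending one arm, moving cyclically to the next after each rejection.
> 2. Starting with all arms, recommend the surviving arms in turn and delete each rejected arm. Output the last survivor.

**Theorem 1.** *Suppose $\liminf\Psi(T,R)/L>1$. Then Algorithm 1 is $\delta$-correct for every input order. If $\mu_{o_1}<\dots<\mu_{o_K}$, then*
$$\mathbb P(\tau\le T,\ Q\le R+K-2)\to1 .$$
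*For any order, $\tau=O(T+N_*)$ and $Q\le R+3K$ with probability tending to one.*

The order may come from other users or any other untrusted source. When the means are distinct, a uniformly random order is right with probability $1/K!$. Table 1 solves $\Psi(T,R)=L$. None of its entries depends on the gaps.

*Table 1: The time bought by $R$ rejections.*

| Rejections | $\log T$, up to a factor $1+o(1)$ |
|---|---|
| $R=o(\sqrt L)$ | $L/(\alpha(R+1))$ |
| $R\sim c\sqrt L$ | $x\sqrt L$, where $\alpha cx\tanh(x/(4c))=1$ |
| $R/\sqrt L\to\infty$ | $2\sqrt{L/\alpha}$ |

The proof rests on the next three lemmas. All proofs are in the appendices.

### 3.1 Upper Bound for the Error Probability

The first lemma bounds the chance that a worse arm repeatedly causes the rejection of a better one.

**Lemma 2.** *Let $b\ne i$ and $\mu_b\le\mu_i$. Fix positive integers $n$ and $j_1<\dots<j_R$, and put*
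$$\zeta=\sqrt{j_R/n},\qquad S=\sum_{l=2}^R\tanh\Big(\frac14\log\frac{j_l}{j_{l-1}}\Big).$$
*Let $u\in[0,\frac12]$, or $u\in[0,1]$ if $R=1$. For any $\Gamma>0$, the event*
$$\hat\mu_b(j_l)-\sqrt{\Gamma/j_l}\ \ge\ \hat\mu_i(n)+\sqrt{\Gamma/n}\quad\text{for all }l\le R \tag{1}$$
*has probability at most $e^{-\Gamma V/2}$, where $V=2+S-u^2-(1-(1-u)\zeta)^2$.*

For Algorithm 1 we take $\zeta=1$ and $u=0$. Widely spaced rejections then give $V\approx R+1$.

### 3.2 Upper Bound for the Stopping Time

Let $k_0=\lceil\sqrt{\log T}\rceil$ and
$$G=\big(\sqrt{2\alpha\log(\rho_1T)}+\log^{1/4}T\big)^2,\qquad G'=\big(\sqrt\Gamma-\log^{1/4}T\big)^2.$$
Both $G$ and $G'$ equal $\Gamma+O(\Gamma^{3/4})$. Define the event
$$\mathcal E=\Big\{W_i(n)^2\le n\sqrt{\log\max\{n,k_0\}}\ \text{ for all } i,n\Big\}.$$

**Lemma 3.** *As $T\to\infty$, $\mathbb P(\mathcal E)\to1$. For large $T$, the following hold on $\mathcal E$ for every algorithm and every arm $i$.*

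1. *If $n(t)\ge k_0$, then $lcb_i<\mu_i<ucb_i$.*
2. *If $t\le T$, then $ucb_i-\mu_i$ and $\mu_i-lcb_i$ are at most $\sqrt{G/n_i}$.*
3. *If $t\le T$ and $n(t)\ge M$, then both are at least $\sqrt{G'/n_i}$.*

**Lemma 4.** *For small $\delta$, the probability that Algorithm 2 is called and errs is at most $\delta/2$, whatever precedes it. Suppose $T\to\infty$ and it is called at a step $t\le T$ with $n(t)\ge M$. Then on $\mathcal E$ it uses $O(T+N_*)$ steps and at most $2K-2$ rejections.*

### 3.3 The Lower Bound

No algorithm improves on this trade-off, even one tailored to the instance.

**Theorem 5.** *Suppose $\limsup\Psi(T,R)/L<1$. For every $\delta$-correct algorithm and every Gaussian instance,*
$$\mathbb P(\tau\le T,\ Q\le R)\to0 .$$

*Proof sketch.* We reproduce the user's responses in an instance with a different best arm. Let $\sigma$ be the largest final upper confidence bound of a suboptimal arm. Raise that arm's mean just above $\sigma$ while keeping its observed rewards, at a cost of $\alpha\log T$ nats. Then lower the mean of arm 1 to $\sigma$. Acceptances survive this change, so we only need to lift the partial sums of arm 1 at the rejections. Interpolating linearly between rejections at counts $z<z'$ costs $\alpha\log T\cdot\tanh(\frac14\log\frac{z'}z)$. By concavity the total is at most $(1+o(1))\Psi$. Appendix C gives the full proof.

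Theorems 1 and 5 match for every $R$ when $K=2$. For larger $K$ they differ by $K-2$ rejections, which does not affect Table 1 once $R\to\infty$.

## 4 Learning without a Prior Ranking

Guessing the whole order is unlikely when $K$ is large. For a polynomial speedup, it is enough that the first recommendation is not the best arm. The speedup depends on how widely the suboptimal arms are spread. For $r>0$, let $\mathcal I_r$ be the set of instances with $\mu_2-\mu_K\le r\Delta_2$. With $r_0=1+\sqrt2$, define
$$\Lambda(r)=\begin{cases}1+\dfrac1{\sqrt2}+\dfrac12\log\dfrac{r_0}{r},& r\le r_0,\\[2mm] \dfrac{(1+r)^2}{1+r^2},& r\ge r_0.\end{cases}$$
This function is continuous, decreasing and greater than $1$.

Algorithm 3 uses one heavily sampled arm to detect the likely best arm. It then withholds that candidate while the user samples the others.

> **Algorithm 3 (Detect and Withhold).** Input: $T$ and constants $r'$, $q>1$, $R_0$.
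>
> 1. Recommend a uniformly random arm $a$ for $M$ steps.
> 2. Let $B=\lceil\Gamma^{7/8}\rceil$ and draw $U$ uniformly from $[B]$. For each level $\ell=U,U+B,\dots$ and each arm $i\ne a$ not yet rejected, recommend $i$ until it is rejected or has count $\ell$, and then recommend $a$ once. At the first rejection of $a$, set $b=i$ and end the phase.
> 3. Recommend each $i\notin\{a,b\}$ until it is rejected or has count $M$.
> 4. Go through the grid points $j=\lceil q^k\rceil$ in $[\max\{n_b,\sqrt\Gamma\},\Gamma^2]$ in increasing order. Recommend $b$ until its count is $j$, then every other arm once. Call $j$ *clean* if all these other arms are rejected. Output $b$ if the last $R_0$ grid points were clean and the first of them is at most $r'^2\min_{i\ne b}n_i$.
>
> Switch to Algorithm 2 if Phase 2 runs out of arms or lasts $M$ steps, or if Phase 4 runs out of grid points or sees $b$ rejected.

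**Theorem 6.** *Let $1/\Lambda(r)<\theta<1$ and $T=\lfloor\delta^{-\theta/\alpha}\rfloor$. There are $r',q,R_0,C$, depending only on $(r,\theta,\alpha)$, such that Algorithm 3 is $\delta$-correct on all instances and, on every instance in $\mathcal I_r$,*
$$\mathbb P(\tau\le\delta^{-\theta/\alpha},\ Q\le CK)\ \ge\ 1-\frac1K-o(1).$$

### 4.1 The Lower Bound

The first recommendation $a_1$ can limit the speed of the entire run, however many rejections follow.

**Theorem 7.** *Every Gaussian instance $\mu$ has a constant $p(\mu)>0$, with $p(c\mu)\to1$ as $c\to\infty$, such that every $\delta$-correct algorithm satisfies the following.*

1. *If $0<\theta<1$, then $\mathbb P(\tau>\delta^{-\theta/\alpha})\ge p(\mu)\,\mathbb P(a_1=1)-o(1)$.*
2. *If $K\ge3$, $\mu_2>\mu_3$ and $0<\theta<1/\Lambda\big((\mu_2-\mu_3)/\Delta_2\big)$, then*
$$\mathbb P(\tau>\delta^{-\theta/\alpha})\ge p(\mu)\,\mathbb P(a_1\in\{1,2\})-o(1).$$

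The law of $a_1$ does not depend on the instance. Take $\mu=c(1,0,-r,\dots,-r)$ with $c$ large. Along a subsequence of $\delta$, place its two best arms on the two likeliest first recommendations. It follows that on $\mathcal I_r$:

- no exponent $\theta<1$ can be guaranteed with limiting probability above $1-1/K$;
- for $K\ge3$, no exponent $\theta<1/\Lambda(r)$ can be guaranteed with limiting probability above $1-2/K$.

So both the probability and the exponent in Theorem 6 are optimal. For $K=2$, so is the probability $1/2$ of Algorithm 1 with a random order.

## 5 Discussions and Future Work

Rejections can replace most of the waiting that an explorative user seems to impose. They cannot recover the logarithmic time of observed rewards, and by Theorem 7 they cannot remove the slow runs that begin with the best arm. Our results are asymptotic in $\delta$, and we leave two questions open.

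**The chance of the fastest rate.** For $K\ge3$ and no prior ranking, we reach the times of Table 1 with probability $1/K!$. We do not know the best probability, or whether all $K-2$ extra rejections are needed.

**The user's welfare.** Our fast runs spend a constant fraction of their time on suboptimal arms. It would be useful to determine the joint trade-off among time, rejections and regret.

## Appendix A. Omitted Proofs from Section 3

### A.1 Proof of Lemma 2

Put $j_0=0$ and $k=j_R$. For $j_{l-1}<j\le j_l$, let $d_j=1/(\sqrt{j_l}+\sqrt{j_{l-1}})$. Then
$$\sum_{j\le j_l}d_j=\sqrt{j_l},\qquad \sum_{j\le k}d_j^2=\sum_{l=1}^R\frac{\sqrt{j_l}-\sqrt{j_{l-1}}}{\sqrt{j_l}+\sqrt{j_{l-1}}}=1+S .$$
The weights $w_j=d_j-u/\sqrt k$ are nonnegative, nonincreasing and constant on each block $(j_{l-1},j_l]$. Their sum is $w=(1-u)\sqrt k$.

Let $Y_j=\xi_{b,j}-W_i(n)/n-\sqrt\Gamma\,(d_j+1/\sqrt n)$. Since $\mu_b\le\mu_i$, event (1) implies $\sum_{j\le j_l}Y_j\ge0$ for every $l$. Summation by parts gives $\sum_jw_jY_j\ge0$, that is,
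$$Z:=\sum_jw_j\xi_{b,j}-\frac{w}{n}W_i(n)\ \ge\ \sqrt\Gamma\Big(\sum_jw_jd_j+\frac w{\sqrt n}\Big).$$
The variable $Z$ is sub-Gaussian with variance proxy $\sum_jw_j^2+w^2/n$. Markov's inequality for $e^{\sqrt\Gamma Z}$ bounds the probability by $e^{-\Gamma V/2}$ with
$$V=\sum_j(2w_jd_j-w_j^2)+\frac{2w}{\sqrt n}-\frac{w^2}n=(1+S-u^2)+1-\big(1-(1-u)\zeta\big)^2.\qquad\blacksquare$$

### A.2 Proof of Lemma 3

We use the sub-Gaussian maximal inequality
$$\mathbb P\Big(\max_{n\le N}|W_i(n)|\ge x\Big)\le2e^{-x^2/(2N)}. \tag{2}$$
By (2), the condition in $\mathcal E$ fails for arm $i$ at some $n\in(2^{k-1},2^k]$ with probability at most
$$2\exp\Big(-\tfrac14\sqrt{\log\max\{2^{k-1},k_0\}}\Big).$$
The sum over $k\ge0$ tends to zero by dominated convergence.

For part 1, put $z=\max\{n_i,k_0\}\le n(t)$. For large $T$ we have $\Gamma_t\ge2\alpha\log(\rho_0z)>\sqrt{\log z}$, so the half-width exceeds the estimation error.

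For parts 2 and 3, the error is at most $\log^{1/4}T/\sqrt{n_i}$. Also $\Gamma_t\le2\alpha\log(\rho_1T)$, and $\Gamma_t\ge\Gamma$ once $n(t)\ge M$. $\blacksquare$

### A.3 Proof of Lemma 4

An error requires a rejection of arm 1 while $n(t)\ge N_*$. Some interval then misses its mean, so for some $i$ and $n\ge1$,
$$W_i(n)^2\ge2\alpha n\log(\rho_0\max\{n,N_*\}).$$
Let $\beta=1+1/L$. By (2), this happens for a given $i$ and some $n\in[\beta^k,\beta^{k+1})$ with probability at most $2(\rho_0\max\{\beta^k,N_*\})^{-\alpha/\beta}$.

There are $O(L^2)$ indices with $\beta^k\le N_*$, and the remaining terms form a geometric series with ratio $1-\Theta(1/L)$. Since $\log N_*=O(L)$, we have $N_*^{-\alpha/\beta}=O(N_*^{-\alpha})$. The total is $O(L^2N_*^{-\alpha})=O(\delta/L)$, uniformly over instances.

On $\mathcal E$, Lemma 3(1) shows that arm 1 is never rejected during the fallback. Each stage therefore has at most $K-1$ rejections, and the first takes at most $N_*+K$ steps. After $c$ rounds of the second stage, all survivors have count at least $c$. An arm $i\ge2$ can then be accepted only if $\Delta_i<4\sqrt{\Gamma_t/c}$. Since $\Gamma_t=O(\log(T+N_*+Kc))$, this stage lasts $O(\log(T+N_*))$ rounds. $\blacksquare$

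## Appendix B. Proof of Theorem 1

The hypothesis forces $T\to\infty$. We have $j_{R'}=M$ and
$$\log(j_l/j_{l-1})\ge\log(M/m)/R'-1/m>0.$$

**Correctness.** Suppose all responses are as expected. After Phase 1, $\Gamma_t\ge\Gamma>0$. In Phase 2 the arm $o_K$ is untried, so each of $o_1,\dots,o_{K-2}$ has a smaller empirical mean than some other tried arm. Hence $o_{K-1}$ has the largest empirical mean among the first $K-1$ arms, and only $o_K$ can cause its rejections in Phase 3. So (1) holds with $b=o_K$ and $n=M$ for every $i\ne o_K$.

If $o_K\ne1$, apply Lemma 2 with $i=1$, $\zeta=1$ and $u=0$. The function $\tanh$ is concave on $[0,\infty)$, 1-Lipschitz and at most 1. Therefore
$$V\ge2+(R'-1)\tanh\frac{\log(M/m)}{4R'}-\frac{R'}m\ge(1-o(1))\,\Phi(T,R').$$
If $R'<R$, both $\Phi(T,R')$ and $\Phi(T,R)$ equal $(\frac14+o(1))\log T$. In every case $\Gamma V/2\ge(1-o(1))\Psi(T,R)$, so this error has probability at most $\delta/2$ for small $\delta$. Lemma 4 accounts for the other $\delta/2$.

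**Time and rejections.** The three phases take at most $KM+K+R'\le T$ steps. Suppose the order is increasing and $\mathcal E$ holds. The arm $o_1$ is accepted because no other arm has been tried. From then on Lemma 3(1) applies, and each new arm is accepted because its mean exceeds those of all earlier arms.

At each expected rejection, the recommended arm and some better arm both have count at least $m$. Since $G/m\to0$, Lemma 3(2) shows that the rejection occurs. Thus $Q=R'+K-2$.

For an arbitrary order, the three phases incur at most $R+K-2$ rejections, and Lemma 4 gives the last claim. $\blacksquare$

## Appendix C. Proof of Theorem 5

Fix a Gaussian instance and a $\delta$-correct algorithm, and let $T\to\infty$. Put
$$\mathcal A=\mathcal E\cap\{\tau\le T,\text{ the output is arm }1\}.$$
The event $\{\tau\le T\}\setminus\mathcal A$ has probability $o(1)$. Let $\bar n_i$ be the final count of arm $i$, and define
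$$s_i=\mu_i+\sqrt{G/(\bar n_i-1)},\qquad s=\max_{i\ge2}s_i>\mu_2,$$
with $s_i=\infty$ if $\bar n_i\le1$.

**Lemma 8.** *On $\mathcal A$, if $s\le\sigma<\mu_1$, no arm $i\ge2$ is accepted at a step with $n_1\ge G/(\mu_1-\sigma)^2$.*

*Proof.* Otherwise the last acceptance of $i$ also occurs at such a step. There Lemma 3(2) gives $ucb_i\le s_i\le\sigma\le lcb_1$, a contradiction. $\blacksquare$

For $C\ge0$, let $\varphi(C)=\exp\big(-(\sqrt L-\sqrt{C/2})_+^2\big)$. If $C\le2(1-c)L$ for a fixed $c>0$, then $\varphi(C)=e^{-\Omega(L)}$.

**Lemma 9.** *For large $T$, the following hold for all $i\ge2$ and $n>0$.*

*(a) $\mathbb P(\mathcal A,\ \bar n_i\le n)\le\varphi(n\Delta_i^2)$.*

*(b) Let $\mu_2<\sigma<\mu_1$, $H=\mu_1-\sigma$ and $0\le x\le H$. Let $J$ be a finite union of closed intervals with $[0,k_0]\subset J\subset[0,T]$. Put $f(z)=\min\{Hz,\sqrt{Gz}\}$. Let $f_J$ be the continuous function that equals $f$ on $J$, is linear across the gaps of $J$, and is constant after $\max J$. Then*
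$$\mathbb P(\mathcal A,\ s\le\sigma,\ \bar n_i\le n,\ n_1\in J\text{ at every rejection})\le\varphi(C),$$
$$\text{where}\quad C=n(\sigma+x-\mu_i)^2+\int_0^\infty(f_J'(z)-x)_+^2\,dz .$$

*Proof.* In each part we construct means $\mu'$ whose unique best arm is $i$, and a deterministic, finitely supported array $v$. On the event in question, the rewards $\mu'+\xi+v$ will produce the same run as $\mu+\xi$, given the same internal randomness.

This suffices for the following reason. Let $\mathcal D$ be the set of noises and random seeds for which the algorithm outputs arm 1 under $\mu'$. Then $\mathbb P(\mathcal D)\le\delta$. By the Gaussian change of measure and Hölder's inequality, our event has probability at most
$$\mathbb E\big[\mathbf 1_{\mathcal D}\,e^{\langle v,\xi\rangle-\|v\|^2/2}\big]\le\delta^{1-1/\nu}e^{(\nu-1)\|v\|^2/2}\qquad(\nu>1).$$
If $\|v\|^2<2L$, the choice $\nu=\sqrt{2L}/\|v\|$ gives $\varphi(\|v\|^2)$. Otherwise that bound is trivial.

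For (a), set $\mu_i'=\mu_1+\epsilon$ and $v_{i,j}=\mu_i-\mu_i'$ for $j\le n$, and change nothing else. Every consumed reward is unchanged. Let $\epsilon\to0$.

For (b), set $\mu_1'=\sigma+x$ and $\mu_i'=\sigma+x+\epsilon$, and keep the other means. The nonzero entries of $v$ are
$$v_{i,j}=\mu_i-\mu_i'\quad(j\le n),\qquad v_{1,j}=\big(f_J(j)-f_J(j-1)-x\big)_+ .$$
Jensen's inequality gives $\lim_{\epsilon\to0}\|v\|^2\le C$.

The $j$-th modified reward of arm 1 is $\xi_{1,j}+\sigma+\max\{x,f_J(j)-f_J(j-1)\}$. Let $\bar\mu(j)$ be the average of the first $j$ deterministic parts. The slopes of $f_J$ lie in $[0,H]$, so
$$\sigma\le\bar\mu(j)\le\mu_1\ \text{ for all }j,\qquad \bar\mu(j)\ge\min\{\mu_1,\sigma+\sqrt{G/j}\}\ \text{ for }j\in J. \tag{3}$$

Suppose the two runs agree before a step $t\le\tau$. They then have the same recommendation, counts and $\Gamma_t$, and the same intervals for all arms but arm 1. With $j=n_1$, the interval of arm 1 is shifted by $\bar\mu(j)-\mu_1\le0$. By (3), the shift is zero if $j\in J$ and $j\le G/H^2$. This covers every $j\le k_0$, since $G/H^2\ge G/\Delta_2^2\ge k_0$. For $j>k_0$ there are three cases.

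1. *Arm 1 is recommended.* By Lemma 3(1), in both runs $ucb_1>\sigma>\mu_2$, while all other lower bounds are below $\mu_2$. It is accepted in both.
2. *Another arm is accepted in the original run.* Lowering $lcb_1$ preserves the acceptance.
3. *Another arm $i'$ is rejected in the original run.* Then $j\in J$, and we may assume $j>G/H^2$. By Lemma 8, $i'$ already has its final count. In the modified run, Lemma 3(2) and (3) give $ucb_{i'}\le\sigma\le\bar\mu(j)-\sqrt{G/j}\le lcb_1$. So $i'$ is rejected there too.

By induction the runs agree. $\blacksquare$

**Proof of Theorem 5.** Replacing $T$ by $\max\{T,\lceil L\rceil\}$ preserves the hypothesis, so assume $T\to\infty$. Passing to subsequences, assume that $R$ is a finite constant or tends to infinity. Write $\Phi=\Phi(T,R)$. For some fixed $c>0$ and all small $\delta$,
$$G\Phi\le2(1-c)L,\qquad \Phi\ge2-o(1),\qquad \Phi\ge c\min\{R,\log T\}. \tag{4}$$
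It suffices to cover $\mathcal A\cap\{Q\le R\}$ by $e^{o(L)}$ events from Lemma 9, each with cost $C\le(1+o(1))G\Phi$.

Let $\eta=1/\log T$, and cover $[1,T]$ by the blocks $I_k=[e^{k\eta},e^{(k+1)\eta}]$, $0\le k\le\log^2T$. Let arm $i$ attain $s$. If $\bar n_i\le1+2G/\Delta_i^2$, part (a) applies with cost $2G+O(1)$.

Otherwise $\bar n_i-1\in I_k$ for some $k$ with $e^{k\eta}>G/\Delta_i^2$. Use part (b) with
$$\sigma=\mu_i+\sqrt{Ge^{-k\eta}}\in[s,\mu_1),\qquad n=1+e^{(k+1)\eta},\qquad x=0 .$$
The first term of $C$ is at most $e^\eta G+\Delta_i^2=(1+o(1))G$. It remains to choose $J$.

*Many rejections.* If $R>\log^{3/2}T$, take $J=[0,T]$. Since $G/H^2\ge1$, the integral is at most $G(1+\frac14\log T)$. This suffices because $\Phi\sim\frac14\log T$. There are $O(\log^2T)=e^{o(L)}$ events.

*Few rejections.* If $R\le\log^{3/2}T$, let $J$ consist of $[0,k_0]$ and at most $R$ blocks, truncated at $T$, that contain the positive values of $n_1$ at the rejections. The number of events is $\exp(O(R\log\log T))$, which is $e^{o(L)}$ by (4). The contributions to $\int (f_J')^2$ are as follows.

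- The interval $[0,k_0]$ contributes at most $\Delta_2^2k_0=o(G)$.
- Each block contributes at most $\eta G$, because $f'(z)^2\le G/z$.
- There are at most $R$ gaps. By concavity of $f$, a gap $(z,z')$ contributes
$$\frac{(f(z')-f(z))^2}{z'-z}\le \frac{f(z')^2}{z'}\le G.$$

For constant $R$, this gives $C\le(R+1+o(1))G=(1+o(1))G\Phi$.

For $R\to\infty$ we refine the last bound. The gaps inside $[0,G/H^2]$ contribute at most $G$ in total, and at most one gap contains $G/H^2$. Each later gap contributes exactly $G\tanh(\frac14\log\frac{z'}z)$, and the numbers $\log(z'/z)$ sum to at most $\log T$. Concavity and monotonicity of $\tanh$ give
$$C\le G\Big(3+o(1)+R\eta+R\tanh\frac{\log T}{4R}\Big).$$
By (4), $\Phi\to\infty$ and $R\eta=o(\Phi)$, so again $C\le(1+o(1))G\Phi$. $\blacksquare$

## Appendix D. Proof of Theorem 6

**Constants.** Choose $r'>r$ and $\lambda$ with $1/\theta<\lambda<\Lambda(r')$. Choose $q\in(1,1.2]$ so close to 1 that, with $y=\frac12\log q$ and $\kappa=\tanh(y)/y$,
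$$qr^2<r'^2,\qquad \kappa\Lambda(r')-y\ge\lambda .$$
Choose $R_0$ with $(R_0-1)\tanh(\frac18\log q)\ge\lambda+1/\alpha$. For small $\delta$, consecutive grid points have ratio in $[\sqrt q,q^2]$. The four phases take at most $KM+O(\Gamma^2)\le T$ steps.

**Correctness.** At a clean grid point, every $i\ne b$ is rejected with the same empirical means and counts, and with $\Gamma_t\ge\Gamma$. These rejections remain valid if all widths are computed with $\Gamma$. The largest lower bound must then belong to $b$, and it is at least every other arm's upper bound. The other counts do not change across consecutive clean points.

So a wrong output in Phase 4 implies (1) for $i=1$, some $b\ne1$, some consecutive grid points $j_1<\dots<j_{R_0}$, and some $n\le T$ with $\zeta_1:=\sqrt{j_1/n}\le r'$. We apply Lemma 2 in three cases.

1. *$6n>j_{R_0}$.* Use all the points and $u=\frac12$. As $\zeta<\sqrt6$, we get $V\ge S\ge\lambda+1/\alpha$.
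2. *$6n\le j_{R_0}$ and $\zeta_1\ge r_0$.* Use $j_1$ alone and $u=\zeta_1(\zeta_1-1)/(1+\zeta_1^2)$. Then $V=\Lambda(\zeta_1)\ge\lambda$.
3. *$6n\le j_{R_0}$ and $\zeta_1<r_0$.* Use the points not exceeding $r_0^2n$, and $u=\frac12$. Since $r_0^2<6$, the last of them has $2\le r_0/q\le\zeta\le r_0$. Hence
$$V\ge\tfrac74-(1-r_0/2)^2+S=1+\tfrac1{\sqrt2}+S .$$
Every argument of $\tanh$ in $S$ is at most $y$, so $S\ge\frac\kappa2\log(\zeta/\zeta_1)$. This gives $V\ge\kappa\Lambda(\zeta_1)-y\ge\lambda$.

In the last two cases $n\le\Gamma^2$. A union bound over $b$, $j_1$ and $n$ bounds the error probability by
$$K\Gamma^2\big(\Gamma^2+Te^{-\Gamma/(2\alpha)}\big)e^{-\Gamma\lambda/2}=\delta^{\theta\lambda-o(1)}\le\delta/2 .$$
Lemma 4 covers the fallback.

**Time and rejections.** Fix an instance in $\mathcal I_r$. Assume that $a\ne1$ and that $\mathcal E$ holds. After Phase 1, all parts of Lemma 3 apply, and arm 1 is never rejected.

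*Phase 2.* Arm 1 forces the rejection of $a$ if $n_1\ge n^+:=G/(\Delta_a-\sqrt{G/M})^2$. It cannot do so if $n_1\le n^-:=G'/\Delta_a^2$. Since $n^+-n^-=O(\Gamma^{3/4})=o(B)$, with probability $1-o(1)$ no level lies in $[n^-,n^+]$. Assume this.

The first level above $n^+$ is $\ell^*=(1+o(1))\Gamma/\Delta_a^2$. An arm $i\notin\{1,a\}$ with count at most $\ell^*$ has
$$lcb_i\le\mu_i-\Delta_a+o(1)<\mu_a.$$
So $a$ is first rejected just after arm 1 reaches count $\ell^*$. The phase takes $O(\Gamma)$ steps and ends with $b=1$.

*Phase 3.* Throughout this phase $lcb_1\le\mu_a+o(1)$, so every lower bound is at most $\mu_2+o(1)$. A rejected arm $i$ therefore has $\mu_i+\sqrt{G'/n_i}\le\mu_2+o(1)$. Every other arm $i\ge2$ ends with count at least $M$. From then on,
$$\sqrt{G/n_i}\le\mu_2-\mu_i+o(1)\le r\Delta_2+o(1)\qquad(i\ge2). \tag{5}$$

*Phase 4.* By (5), $ucb_i\le\mu_2+o(1)$ for all $i\ge2$. So there is $m^+=(1+o(1))\Gamma/\Delta_2^2$, which we may take at least $\ell^*$, beyond which every grid point is clean. The first such point is at most $(q+o(1))\Gamma/\Delta_2^2$. By (5) and $qr^2<r'^2$, this is at most $r'^2\min_{i\ge2}n_i$. The algorithm stops within $R_0-1$ further points, while $n_1=O(\Gamma)$.

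Since $\Delta_a\le(1+r)\Delta_2$, it visits at most $R_0+2+2\log(1+r)/\log q$ grid points. Each costs at most $K-1$ rejections, and Phases 2 and 3 cost at most $2K$ together. $\blacksquare$

## Appendix E. Proof of Theorem 7

**Lemma 10.** *Consider a Gaussian instance with $\gamma=\mu_a-\mu_{a+1}>0$. There is an event $\mathcal F_a$, depending only on the noise, such that on $\mathcal F_a\cap\{a_1=a\}$ an arm $i>a$ is accepted only at steps with $n_i\le9\Gamma_t/\gamma^2$. Its probability is positive and tends to one as $\gamma\to\infty$.*

*Proof.* Let $\omega(n)=\sqrt{\max\{0,2\alpha\log(\rho_1Kn)\}/n}$. Let $\mathcal F_a$ be the event that for all $n\ge1$,
$$W_j(n)/n\ge2\omega(n)-\gamma/3\quad(j\le a),\qquad W_i(n)/n\le\gamma/3\quad(i>a).$$
The condition for $j\le a$ reads
$$\xi_{j,1}\ge\sup_n\Big(2n\omega(n)-n\gamma/3-\sum_{k=2}^n\xi_{j,k}\Big).$$
The supremum is independent of $\xi_{j,1}$ and almost surely finite, by the strong law of large numbers. So the condition has positive probability. The same argument applies to $i>a$, and the arms are independent. Since $\sup_n(|W_i(n)|/n+2\omega(n))$ is almost surely finite, $\mathbb P(\mathcal F_a)\to1$ as $\gamma\to\infty$.

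Let $n^*=\max_{j\le a}n_j$, which is at least 1 after the first step. We show by induction that no count exceeds $n^*$. If this holds at step $t$, then $n(t)\le Kn^*$, so $\sqrt{\Gamma_t/n^*}\le\omega(n^*)$. The arm $j\le a$ with count $n^*$ then has
$$lcb_j\ge\mu_a-\gamma/3+\omega(n^*).$$
A tried arm $i>a$ has empirical mean at most $\mu_a-2\gamma/3$. Its acceptance therefore requires
$$\sqrt{\Gamma_t/n_i}>\gamma/3+\omega(n^*).$$
This forces $n_i<n^*$ and $n_i\le9\Gamma_t/\gamma^2$. Both inequalities also hold when $n_i=0$, which completes the induction. $\blacksquare$

**Proof of Theorem 7.** Let $T=\lfloor\delta^{-\theta/\alpha}\rfloor$, so that $G=(2\theta+o(1))L$. We keep the notation of Appendix C. We show that
$$\mathbb P(\mathcal A\cap\mathcal F_a\cap\{a_1=a\})\to0$$
for $a=1$ whenever $\theta<1$, and for $a=2$ under the hypotheses of part 2. Since $a_1$ is independent of the noise, the theorem follows with $p(\mu)$ the minimum of $\mathbb P(\mathcal F_a)$ over those $a\in\{1,2\}$ for which it is defined.

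Put $h=\Delta_2$ and $\eta=h/k$ for a large fixed integer $k$.

*Case 1: $s>\mu_1-\eta$.* Some $i\ge2$ has $\bar n_i\le1+G/(\Delta_i-\eta)^2$. Lemma 9(a) applies with cost at most $Gh^2/(h-\eta)^2+O(1)$. Since $\theta<1$, this case has probability $o(1)$ when $k$ is large.

*Case 2: $s\le\mu_1-\eta$.* Then $\bar n_{a+1}-1\ge G/\Delta_{a+1}^2$. Let $t$ be the step of the last acceptance of arm $a+1$. Lemma 10 gives $\Gamma_t\ge\gamma^2G/(9\Delta_{a+1}^2)$, so $n(t)\ge T^c$ for some fixed $c>0$.

At this step $n_1<G/\eta^2$ by Lemma 8, and every arm $i>a$ has count $O(G)$ by Lemma 10. For $a=1$ this contradicts $n(t)\ge T^c$, which proves part 1.

For $a=2$ it forces $n_2\ge T^c/2$ at step $t$. Hence $s_2\le\mu_2+o(1)$. Since arm 3 is accepted at that step,
$$s_3\ge ucb_3>lcb_2\ge\mu_2-o(1).$$
So for small $\delta$, some $i\ge3$ has $s_i\ge s-\eta$.

Let $\sigma$ be the least of $\mu_2+\eta,\mu_2+2\eta,\dots,\mu_1-\eta$ that is at least $s$. Put $g=\mu_2-\mu_3$, and take $k$ large enough that $2\eta<g$. Then $s_i\ge\sigma-2\eta$, so
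$$\bar n_i\le n:=1+G/(\sigma-\mu_i-2\eta)^2 .$$
Apply Lemma 9(b) with $J=[0,T]$ and $x=uH$, where $0<u\le1$. Since $H\le h$ and $\sigma-\mu_i\ge g$,
$$C\le G\Big[\Big(\frac{g+uh}{g-2\eta}\Big)^2+I(u)\Big]+O(1),$$
where
$$I(u)=(1-u)^2+\int_1^\infty\Big(\frac1{2\sqrt z}-u\Big)_+^2dz=\begin{cases}\frac14+\frac12\log\frac1{2u},&u\le\frac12,\\[1mm](1-u)^2,&u\ge\frac12.\end{cases}$$

Let $r=g/h$. Take $u=r/(2r_0)$ if $r\le r_0$, and $u=r(r-1)/(1+r^2)$ otherwise. Substitution gives
$$(1+u/r)^2+I(u)=\Lambda(r).$$
Since $\theta\Lambda(r)<1$, for large $k$ we have $C\le2(1-c')L$ with a fixed $c'>0$. There are at most $Kk$ pairs $(i,\sigma)$, so Case 2 also has probability $o(1)$. $\blacksquare$
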